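# Optimal Acceleration Exponents of Stationary Schemes with Fixed Memory for Non-Symmetric Affine Fixed Point Problems and Application to Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary linear schemes for $x=g+Px$ which store $d$ vectors and evaluate the operator a bounded number of times per iteration. For fixed $d$, we determine the distance of the best asymptotic rate to $1$, up to a constant factor, by an interval packing problem. The spectrum is assumed to be stable under conjugation, to lie in a sector of half-angle less than $\pi/2$ with vertex $1$, and to contain a disk at both ends of every wide range of scales that it skips. For spectra with a cusp, we obtain a strict hierarchy of exponents. For instance, on an explicit non-reversible random walk with discount factor $1-\epsilon$, the best rate is $1-\Theta(\epsilon^{1/2+2^{-d}})$. On the same walk, the multiply accelerated value iteration of Akian, Gaubert, Qu and Saadi cannot beat $1-O(\epsilon)$, for any fixed degree and any parameters.

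## 1. Introduction

Evaluating a policy in a discounted Markov decision process amounts to finding the fixed point of an affine map $T(x)=g+Px$, where $P$ has spectral radius $1-\epsilon$. Value iteration has the rate $1-\epsilon$. For reversible chains, a momentum term improves this to $1-\Omega(\sqrt\epsilon)$, see [8].

Akian, Gaubert, Qu and Saadi [2] treated complex spectra. They showed that Nesterov's scheme has the rate $1-\sqrt\epsilon$ on a region with a cusp of order $3/2$ pointing towards $1$. They also introduced a scheme of degree $d$, called $d$A-VI. It has the rate $1-\Omega(\epsilon^{1/d})$ when the spectrum lies in two small disks, centered at $0$ and $1-\epsilon$. These results concern one family of schemes. They leave open whether such shapes are needed by every scheme with the same memory, and what that memory can achieve on other spectra.

We answer both questions for stationary linear schemes with a fixed number $d$ of stored vectors and a fixed number $m$ of evaluations of $T$ per iteration. Theorem 2.2, our main result, expresses the best rate through a packing of at most $d-1$ intervals on the axis of $\log|1-\delta|$, where $\delta$ runs over the spectrum. The spectrum is assumed to be stable under conjugation. The lower bound on the rate requires disks of eigenvalues at the ends of the wide gaps on this axis, a condition which is void for connected spectra. The matching construction requires a sector condition and uses one evaluation per iteration. Under both conditions, a bounded number of further evaluations, or periodic coefficients of bounded period, gain only a constant factor.

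We then consider spectra filling out a cusp of order $1+\nu/2$, with $0<\nu<1$, which is wider than the cusp of [2]. By Theorem 5.1, the best rate is $1-\Theta(\epsilon^{\theta_d})$, where
$$
\theta_d=\frac12+\frac12\Big(\frac{1-\nu}{1+\nu}\Big)^{d-1}. \tag{1.1}
$$
Thus every additional vector improves the exponent, and no fixed number of vectors reaches $1/2$. In particular, the order $3/2$ in [2] cannot be lowered. On these spectra $d$A-VI does not improve the exponent of value iteration at all, although another scheme with two vectors reaches $1/(1+\nu)$. Theorem 5.2 exhibits all this on explicit circulant Markov matrices, even if the scheme is tuned with full knowledge of the matrix. Under the two conditions above, we also characterize the spectra which allow the rate $1-\Omega(\epsilon^{1/d})$ (Corollary 5.4), and we treat spectra with several time scales (Corollary 5.5).

The description of stationary multistep methods by rational maps is classical, see Niethammer and Varga [11]. Near-best parameters for a given spectrum are computed numerically in [10]. The closest lower bound that we know is due to Arjevani, Shalev-Shwartz and Shamir [3]. For a class of stationary $d$-step methods on symmetric problems, they showed that the exponent is at least $1/d$, and they attained $1/3$ with three steps in the presence of a large spectral gap. Their bound depends only on the extreme eigenvalues. Sarlette [12] proved that more than one momentum term is useless on a real interval. Cyclic step sizes for unions of real intervals are studied in [7].

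For complex spectra and unrestricted memory, optimal rates are known on disks and ellipses [5], and up to constants on annular sectors [6]. Memory thresholds for Anderson acceleration, whose coefficients are adaptive, appear in [9]. In contrast, we determine how the exponent depends jointly on the memory and on the shape of a complex spectrum. We borrow two classical tools: Newton polygons, in the form of tropical roots (see for instance [1]), and the lead compensators of control theory [4].

Section 2 defines the schemes and states the main theorem. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 contains the applications.

## 2. Stationary schemes with $d$ stored vectors

### 2.1. The class of schemes

A *$(d,m)$-scheme* is a rule which transforms $d$ vectors of $\mathbb C^n$ into $d$ new vectors. It may form linear combinations with fixed complex scalar coefficients, and it may evaluate $T$ at most $m$ times. We require consistency: there is a nonzero $v\in\mathbb C^d$ such that, for every affine $T$ and every fixed point $x_*$ of $T$, the state $(v_1x_*,\dots,v_dx_*)$ is left unchanged.

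The deviation from this state is multiplied at each iteration by a block matrix $M(P)$, where $M$ is a $d\times d$ matrix of polynomials of degree at most $m$. Taking $T$ to be the identity gives $M(1)v=v$. By triangularizing $P$, we see that the spectrum of $M(P)$ is the union of the spectra of the $M(\delta)$, $\delta\in\operatorname{spec}P$.

Throughout, $K\subset\mathbb C\setminus\{1\}$ is a nonempty compact set, stable under conjugation. The *rate* of a scheme on $K$ is the largest spectral radius of $M(\delta)$ for $\delta\in K$. This is the asymptotic convergence rate for the worst initialization and the worst $P$ with spectrum in $K$. We denote by $\rho_{d,m}(K)$ the infimum of the rates of all $(d,m)$-schemes. The coefficients may depend on $K$.

For example, the $d$A-VI algorithm of [2] is the $(d,1)$-scheme
$$
x_{k+1}=(1-\beta)y_k+\beta T(y_k),\qquad y_k=\sum_{j=0}^{d-1}U_j\,x_{k-d+1+j}, \tag{2.1}
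$$
where $U(\lambda)=\sum_jU_j\lambda^j$ satisfies $U(1)=1$. Methods with periodic coefficients are also covered, by counting one period as one iteration.

Replacing $T$ by $(1-\beta)I+\beta T$, with $\beta>0$, is a bijection on the set of $(d,m)$-schemes, and it multiplies $1-K$ by $\beta$. Hence $\rho_{d,m}(K)$ depends only on
$$
W:=\frac{1-K}{\max_{\delta\in K}|1-\delta|}.
$$
We set $\epsilon:=\min_{w\in W}|w|$, and we assume in the proofs that $K=1-W$.

### 2.2. The optimal rate

The *level* of $w\in W$ is $\log|w|\in[\log\epsilon,0]$. The *shadow* of $w$ is the interval
$$
\big[\log|w|-\ell(w),\ \log|w|+\ell(w)\big],\qquad \ell(w):=2\log\frac{|w|}{|\operatorname{Im}w|}.
$$
If $w$ is real, then $\ell(w)=\infty$ and the shadow is $\mathbb R$.

**Definition 2.1.** A *plan* is a possibly empty family of disjoint open intervals $I_i\subset[\log\epsilon,0]$, with integer *orders* $k_i\ge2$, such that:

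- $\sum_i(k_i-1)\le d-1$;
- if $k_i=2$, no shadow is a subset of $I_i$;
- if $k_i\ge3$, no level belongs to $I_i$.

Its *gain* is $\sum_i(1-1/k_i)|I_i|$. We denote by $G_d(K)$ the supremum of the gains of all plans.

A *gap* is a connected component of the complement of the set of levels in $[\log\epsilon,0]$. We use two assumptions, with parameters $A\ge1$ and $\vartheta<\pi/2$. A gap of length greater than $A$ is called *wide*.

**(G)** For every endpoint $x$ of a wide gap, $W$ contains a closed disk of radius $e^{x-A}$ whose center has modulus at most $e^{x+A}$.

**(S)** Every $w\in W$ satisfies $|\arg w|\le\vartheta$.

**Theorem 2.2.** *Let $d,m\ge1$.*

*(i) Under (G), we have $1-\rho_{d,m}(K)\le C\epsilon\, e^{G_d(K)}$, where $C$ depends only on $d,m,A$.*

*(ii) Under (S), some $(d,1)$-scheme with real coefficients has a rate at most $1-c\,\epsilon\, e^{G_d(K)}$ on $K$, where $c>0$ depends only on $d,\vartheta$.*

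The two parts are proved in the next two sections.

**Remark 2.3.** Part (i) needs some assumption on the gaps. If $K=\{0,1-\epsilon\}$, two damped steps with $\beta=1$ and $\beta=1/\epsilon$ form a $(1,2)$-scheme of rate $0$. Assumption (G) prevents this exact cancellation of isolated eigenvalues.

## 3. Analysis of an arbitrary scheme

In this section we assume (G) and fix a $(d,m)$-scheme of rate $1-\tau<1$. Constants denoted by $C$ depend only on $d,m,A$, and may change from line to line. Since $\tau\le1$ and $G_d\ge0$, we may assume that $\epsilon$ is smaller than any given constant of this kind.

### 3.1. The tropical roots of the characteristic polynomial

Let $D=dm$ and
$$
\chi(s,w):=\det\big((1+s)I-M(1-w)\big)=\sum_{j=0}^d\sum_{l=0}^Dc_{jl}\,s^jw^l .
$$
This polynomial is monic in $s$, and $c_{00}=0$ by consistency. For $w\in W$, the roots of $\chi(\cdot,w)$ satisfy $|1+s|\le1-\tau$, so that
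$$
\operatorname{Re}s<0,\qquad \tau\le|s|\le2. \tag{3.1}
$$
In particular, $c_{0l}\ne0$ for some $l\ge1$. Omitting the zero coefficients, we define
$$
f(t):=\max_j\big(\log|c_{j0}|+jt\big),\qquad
h(t):=\min_{j\ge0,\ l\ge1}\frac{f(t)-\log|c_{jl}|-jt}{l}.
$$
For $|s|=e^t$, the number $h(t)$ is the first level at which a monomial involving $w$ becomes dominant. More precisely,
$$
L_{jl}(t):=\log|c_{jl}|+jt+lh(t)-f(t)\le0 \tag{3.2}
$$
for all $(j,l)$. At every $t$, equality holds for a pair with $l=0$ and for a pair with $l\ge1$.

The function $f$ is convex, with slopes in $\{1,\dots,d\}$. The function $h-f$ is concave, being a minimum of concave functions. An *edge* is a maximal interval on which both $f$ and $h$ are affine. There are at most $d^2D$ edges. The *slope* of an edge is the value of $h'$ on it. It has the form $(f'-j)/l$, so $h'\le f'$ and $|h'|\le d$.

**Lemma 3.1.** *We have $|c_{jl}|\le C$ for all $j,l$. Moreover, $h(0)\ge-C$ and $h(\log\tau)\le\log\epsilon+C$.*

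*Proof.* Consider the intervals $[-(3i+1)A,-3iA]$, for $0\le i\le D$. Either each contains a level, or one lies in a wide gap. In the second case, $W$ contains a disk of radius $e^{-(3D+1)A}$. In both cases, $W$ contains $D+1$ points at mutual distances at least $1/C$. By (3.1), the coefficient of $s^j$ in $\chi$ has modulus at most $3^d$ at these points. Lagrange interpolation gives $|c_{jl}|\le C$. Since $f(0)\ge0$, we get $h(0)\ge-C$.

Now take $w\in W$ with $|w|=\epsilon$, and write $\chi(s,w)=\sum_ja_js^j$. By (3.1), $|a_j|\tau^j\le2^d|a_0|$. Let $\mu=\max_{j\ge0,\,l\ge1}|c_{jl}|\tau^j\epsilon^l$. Since $c_{00}=0$, we have $|a_0|\le D\mu$, and therefore
$$
|c_{j0}|\tau^j\le|a_j|\tau^j+D\mu\le C\mu\quad\text{for all }j.
$$
So $f(\log\tau)\le\log\mu+C$, which gives the last inequality. ∎

Thus $h$ must climb from about $\log\epsilon$ to about $0$ on the interval $[\log\tau,0]$. Acceleration requires slopes greater than $1$.

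### 3.2. Constraints on the slopes

We first record that the mean of a cluster of roots is Lipschitz in the coefficients. The norm of a polynomial is the largest modulus of its coefficients.

**Lemma 3.2.** *There is a constant $C$, depending only on $d$, with the following property. Let $E$ be a polynomial of degree at most $d$ and norm $1$, with at least two coefficients of modulus $1$. Then there is $u_0$, with $|u_0|\ge1/C$, such that every polynomial $F$ of degree at most $d$ with $\|F-E\|\le1/C$ has a nonempty family of roots whose mean is within $C\|F-E\|$ of $u_0$.*

*Proof.* These polynomials $E$ form a compact set, and each member $E_0$ has a nonzero root. Choose a closed disk around this root, which avoids $0$ and has no root of $E_0$ on its boundary. For $F$ near $E_0$, the mean of the roots of $F$ in this disk is
$$
\oint uF'(u)F(u)^{-1}du\ \Big/\oint F'(u)F(u)^{-1}du.
$$
It lies in the disk and is holomorphic in the coefficients of $F$. So it is Lipschitz and bounded away from $0$ on a ball centered at $E_0$. Finitely many of the balls with halved radii cover the compact set. Take for $u_0$ the mean associated with $E$ in one such ball containing $E$. ∎

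The next lemma explains the role of the shadows.

**Lemma 3.3.** *Let $e$ be an edge of slope $\sigma>1$. Let $w\in W$ have level $x$, and suppose that $[x-\Delta,x+\Delta]\subset h(e)$. If $\sigma\ne2$, then $\Delta\le C$. If $\sigma=2$, then $\Delta\le\ell(w)+C$.*

*Proof.* Write $\sigma=p/q$ in lowest terms. Then $2\le p\le d$, and $p=2$ if and only if $\sigma=2$. Let $j_0$ be the slope of $f$ on the edge, and let $t$ be the point of the edge where $h(t)=x$. For any $\xi$ such that $\xi^p\in\{w/|w|,\bar w/|w|\}$, set
$$
F_\xi(u):=e^{-f(t)}\xi^{-qj_0}\chi(e^t\xi^qu,\,e^x\xi^p)=\sum_{j,l}b_{jl}\,\xi^{\mu_{jl}}u^j,
$$
where $b_{jl}=c_{jl}e^{jt+lx-f(t)}$ and $\mu_{jl}=q(j-j_0)+pl$.

We have $|b_{jl}|=e^{L_{jl}(t)}$. On $[t-\Delta/\sigma,t+\Delta/\sigma]$, the function $L_{jl}$ is nonpositive and affine, with slope $\mu_{jl}/q$. Hence $|b_{jl}|\le e^{-\Delta/p}$ whenever $\mu_{jl}\ne0$.

The other terms form a polynomial $E(u)=\sum_{\mu_{jl}=0}b_{jl}u^j$, which does not depend on $\xi$. Distinct pairs in this sum have distinct indices $j$. The two pairs which realize $f$ and $h$ along the edge give two coefficients of modulus $1$. So Lemma 3.2 applies to $E$ and $F_\xi$ once $\Delta$ exceeds a constant. By (3.1), every root $u$ of $F_\xi$ satisfies $\operatorname{Re}(\xi^qu)<0$, and so does every mean of roots. Therefore
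$$
\operatorname{Re}(\xi^qu_0)\le Ce^{-\Delta/p}\quad\text{for all these }\xi,\qquad |u_0|\ge1/C. \tag{3.3}
$$

As $\xi$ runs over the $p$th roots of $w/|w|$, the point $\xi^q$ runs over the vertices of a regular $p$-gon. If $p\ge3$, one vertex satisfies $\operatorname{Re}(\xi^qu_0)\ge|u_0|/2$, and so $\Delta\le C$.

If $p=2$, then $q=1$. Let $\alpha=\arg w$ and $\varphi=\arg u_0$. Applying (3.3) to the four values $\xi=\pm e^{\pm\mathrm i\alpha/2}$ gives
$$
e^{-\ell(w)/2}=|\sin\alpha|\le|\cos(\varphi+\alpha/2)|+|\cos(\varphi-\alpha/2)|\le Ce^{-\Delta/2}.\qquad∎
$$

We next show that a steep slope cannot be carried across a disk of eigenvalues without a new increase of $f'$.

**Lemma 3.4.** *There is a constant $C$ with the following property. Let $x_0$ be an endpoint of a wide gap. Let $t_1<t_2$ be interior points of edges, with $h(t_1)\le x_0-C$ and $h(t_2)\ge x_0+C$. Then*
$$
h'(t_2)\le1+f'(t_2)-f'(t_1).
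$$

*Proof.* Consider a counterexample in which $C$ is replaced by $\Delta>0$, and let $j_1=f'(t_1)$. The slopes of $h$ have denominators at most $D$, and $h-f$ is concave. Hence
$$
h'-f'\ge1-j_1+1/D\quad\text{on }[t_1,t_2],
$$
and in particular $h'>0$ there. Choose $t_0\in(t_1,t_2)$ with $h(t_0)=x_0$. Its distances to $t_1$ and $t_2$ are at least $\Delta/d$.

If $j<j_1$, then $L_{j0}'\le-1$ on $[t_1,t_0]$. If $l\ge1$ and $j\ge j_1-1$, then $L_{jl}'\ge j+h'-f'\ge1/D$ on $[t_0,t_2]$. In both cases, (3.2) gives
$$
L_{jl}(t_0)\le-\Delta/(dD). \tag{3.4}
$$

Suppose that there are counterexamples with $\Delta\to\infty$, for fixed $d,m,A$. The polynomials $e^{-f(t_0)}\chi(e^{t_0}u,e^{x_0}z)$ have coefficients of modulus at most $1$. Along a subsequence, $j_1$ is constant, these polynomials converge, and the disks given by (G), multiplied by $e^{-x_0}$, converge to a disk of radius $e^{-A}$. By (3.4), the limit polynomial has the form
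$$
R(u,z)=\sum_{j\ge j_1}b_ju^j+\sum_{j\le j_1-2}R_j(z)u^j,\qquad R_j(0)=0.
$$
By the equality cases in (3.2), neither sum vanishes identically. By (3.1) and Hurwitz's theorem, for $z$ interior to the limit disk, all the roots of $R(\cdot,z)$ have nonpositive real parts.

Let $i$ be the largest index with $R_i\ne0$. The $i$th derivative of $R$ in $u$ is
$$
i!\,R_i(z)+u^2Q(u),
$$
where $Q\ne0$ does not depend on $z$. By the Gauss–Lucas theorem, its roots have nonpositive real parts. If $R_i(z)\ne0$, their reciprocals sum to zero, so they are all purely imaginary. Thus the nonconstant polynomial $i!R_i$ maps an open disk into the curve $\{y^2Q(\mathrm iy):y\in\mathbb R\}$. This contradicts the open mapping theorem. ∎

### 3.3. Proof of Theorem 2.2(i)

Let $C_0$ be the constant of Lemma 3.1, and let $X=(\log\epsilon+C_0,-C_0)$. For $x\in X$, let $t(x)$ be the first $t\ge\log\tau$ such that $h(t)=x$. The function $t(\cdot)$ is increasing, with values in $(\log\tau,0)$.

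For an edge $e$ of slope $\sigma_e$, the set $J_e=\{x\in X:t(x)\in e\}$ is an interval. We ignore those of length zero. For the others, $\sigma_e>0$, and
$$
\sum_e|J_e|=-\log\epsilon-2C_0,\qquad \sum_e|J_e|/\sigma_e\le-\log\tau .
$$
Fix a constant $C_1$, large compared with $A$ and with the constants of Lemmas 3.3 and 3.4. Retain the edges such that $\sigma_e>1$ and $|J_e|>4C_1$. For these, let $J_e^\circ$ be the open interval obtained by removing a length $C_1$ at both ends of $J_e$. Since the number of edges is bounded,
$$
\log(\tau/\epsilon)\le C+\sum_{e\text{ retained}}(1-1/\sigma_e)\,|J_e^\circ|. \tag{3.5}
$$

By Lemma 3.3, $J_e^\circ$ contains no level if $\sigma_e\ne2$, and it contains no shadow if $\sigma_e=2$. Moreover, it contains no endpoint $x_0$ of a wide gap. Indeed, the disk in (G) has a point $w$ with $|\operatorname{Im}w|\ge e^{x_0-A}$ and $|w|\le2e^{x_0+A}$. The level of this point is within $A+1$ of $x_0$, and $\ell(w)\le4A+2$. So $x_0\in J_e^\circ$ would contradict Lemma 3.3.

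Consequently, each $J_e^\circ$ either lies in a wide gap or meets none. In the second case it contains a level, since $|J_e^\circ|>A$, and so $\sigma_e=2$. We form a family of disjoint intervals $I_1<\dots<I_r$ consisting of:

- every wide gap which contains some $J_e^\circ$, with order $\lceil\max\sigma_e\rceil$, the maximum being over the $J_e^\circ$ in that gap;
- every remaining $J_e^\circ$, with order $2$.

The gain of this family is at least the sum in (3.5). To see that it is a plan, it remains to bound the orders $k_i$.

For each $i$, choose $J_e^\circ\subset I_i$ with the largest slope. Let $x_i$ be its midpoint and $t_i=t(x_i)$. Then $k_i=\lceil h'(t_i)\rceil$, and $x_i$ is at distance greater than $C_1$ from the complement of $I_i$. Since $h'\le f'$, we have $k_1-1\le f'(t_1)-1$. We claim that
$$
k_i-1\le f'(t_i)-f'(t_{i-1})\qquad(i\ge2).
$$
If $I_{i-1}$ or $I_i$ is a wide gap, this follows from Lemma 3.4, applied to the endpoint of that gap which faces the other interval. Otherwise, $t_{i-1}$ and $t_i$ lie on two distinct edges of slope $2$. If $f'(t_{i-1})=f'(t_i)$, then on $[t_{i-1},t_i]$ the function $f$ is affine and $h$ is concave with equal end slopes. So $h$ is affine too, and the edges coincide, a contradiction. This proves the claim.

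Summing gives $\sum_i(k_i-1)\le d-1$. By (3.5), $\log(\tau/\epsilon)\le G_d(K)+C$. ∎

## 4. Construction of a scheme of optimal order

In this section we assume (S). Constants depend only on $d$ and $\vartheta$.

### 4.1. Parameters

Let $\eta=\frac12\epsilon\cos\vartheta$ and $\vartheta'=\arctan(2\tan\vartheta)$. For $w\in W$, the point $w'=w-\eta$ satisfies $\frac12\operatorname{Re}w\le\operatorname{Re}w'\le\operatorname{Re}w$. Hence
$$
|w|/2\le|w'|\le|w|,\qquad|\arg w'|\le\min\big(\vartheta',\ \pi e^{-\ell(w)/2}\big). \tag{4.1}
$$
Set
$$
\omega=(\pi/2-\vartheta')/4<1/2,\qquad\Lambda=2^d/\omega,\qquad L_0=\log(d/\omega),
$$
and let $L\ge L_0+d+2$ be a constant to be chosen.

Take a plan of gain at least $G_d(K)-1$. Discard its intervals of length at most $2L$. Remove a length $L$ at both ends of each remaining $I_i$, and call the result $I_i^\circ$.

Let $H:\mathbb R\to\mathbb R$ be the continuous increasing function which equals $t+\log\Lambda$ for large $t$, has slope $k_i$ where its value lies in $I_i^\circ$, and has slope $1$ elsewhere. Write
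$$
Z_i=H^{-1}(I_i^\circ)=(\log a_i,\log b_i).
$$
The intervals $Z_i$ are at mutual distances at least $2L$, and $b_i\le e^{-L}/\Lambda\le\min(e^{-L},\omega)$. We define the real rational function
$$
\Psi(s):=\frac{\Lambda s}{1-s}\prod_i\Big(\frac{s+a_i}{s+b_i}\Big)^{k_i-1},
$$
whose degree is at most $d$. Each factor $(s+a_i)/(s+b_i)$ is a lead compensator.

For $\operatorname{Re}s\ge0$ and $a>0$, we have $\max(|s|,a)\le|s+a|\le2\max(|s|,a)$. It follows that, in this half-plane,
$$
\big|\log|\Psi(s)|-H(\log|s|)\big|\le d\ \ \text{ if }0<|s|\le\omega,\qquad
|\Psi(s)|>\Lambda\omega2^{-d}=1\ \ \text{ if }|s|\ge\omega. \tag{4.2}
$$

**Lemma 4.1.** *If the constant $L$ is large enough, then $\Psi(s)\ne\eta-w$ for all $w\in W$ and all $s$ with $\operatorname{Re}s>0$.*

*Proof.* In this proof, $C$ does not depend on $L$. Suppose that $\Psi(s)=-w'$. By symmetry we may assume that $\operatorname{Im}s\ge0$. Let $t=\log|s|$ and $x=\log|w|$. By (4.1) and (4.2), we have $|s|<\omega$ and $|x-H(t)|\le d+1$.

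An argument of $\Psi(s)$ is
$$
\Phi=\arg s+\sum_i(k_i-1)\Phi_i-\arg(1-s),\qquad\Phi_i=\arg(s+a_i)-\arg(s+b_i).
$$
We use the inequality $|\arg(1+z)|\le\arctan|z|$, valid for $\operatorname{Re}z\ge0$. Together with $|s|<1/2$, it gives
$$
0\le\Phi_i\le\min(|s|/a_i,\ b_i/|s|),\qquad0\le-\arg(1-s)\le2|s|. \tag{4.3}
$$
Since $\Phi\ge0$ is an argument of $-w'$, we must have
$$
\pi-\Phi\le|\arg w'|. \tag{4.4}
$$

If $t$ is at distance at least $L_0$ from every $Z_i$, then (4.3) gives $\Phi\le\pi/2+3\omega<\pi-\vartheta'$. This contradicts (4.4).

So $t$ is within $L_0$ of some $Z_i$. Let $\Delta\ge0$ be the distance from $t$ to the complement of $Z_i$. The distance from $x$ to the complement of $I_i$ is at least $k_i\Delta+L-L_0-d-1>0$. Thus $I_i$ contains a level, which forces $k_i=2$. Since $I_i$ does not contain the shadow of $w$, we get $\ell(w)\ge2\Delta+L-C$. By (4.1),
$$
|\arg w'|\le Ce^{-L/2}e^{-\Delta}. \tag{4.5}
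$$

On the other hand,
$$
\begin{aligned}
\pi-\arg s-\Phi_i&=\Big(\frac\pi2-\arg(s+a_i)\Big)+\Big(\frac\pi2+\arg\big(1+\tfrac{b_i}s\big)\Big)\\
&\ge\arctan\frac{a_i}{|s|}+\arctan\frac{|s|}{b_i}\ \ge\ \frac12e^{-\Delta}.
\end{aligned}
$$
The other intervals $Z_j$ are at distance at least $\Delta+2L-L_0$ from $t$, and $t\le L_0-L-\Delta$. By (4.3), the remaining terms of $\Phi$ add up to at most $Ce^{-L}e^{-\Delta}$. Hence $\pi-\Phi\ge(\frac12-Ce^{-L})e^{-\Delta}$. For large $L$, this contradicts (4.4) and (4.5). ∎

### 4.2. Proof of Theorem 2.2(ii)

Fix $L$ as in Lemma 4.1. Since $\Psi(0)=0$ and $\Psi(\omega)>1$, there is $\tau\in(0,\omega)$ with $\Psi(\tau)=\eta$. By (4.2),
$$
\log\tau\ge H^{-1}(\log\eta-d)=\log\eta-d-\log\Lambda+\sum_i(1-1/k_i)|I_i^\circ|\ge\log\epsilon+G_d(K)-C .
$$
Define
$$
\rho=\frac{1-\tau}{1+\tau},\qquad\phi(\lambda)=1-\eta+\Psi\Big(\frac{\lambda-\rho}{\lambda+\rho}\Big).
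$$
Then $\phi(1)=1$ and $\phi(\infty)=\infty$. By Lemma 4.1, $\phi(\lambda)\notin K$ whenever $|\lambda|>\rho$.

Write $\phi=N/U$, where $N$ and $U$ are coprime real polynomials, $N$ is monic, and $\deg U<\deg N=d'\le d$. We have $N(1)=U(1)\ne0$. Denoting their coefficients by $N_j$ and $U_j$, consider the iteration
$$
x_{k+d'}=U(1)\,T\Big(\sum_{j<d'}\frac{U_j}{U(1)}\,x_{k+j}\Big)-\sum_{j<d'}N_j\,x_{k+j}. \tag{4.6}
$$
It leaves the constant sequence $x_*$ unchanged and evaluates $T$ once. Its characteristic polynomial at $\delta\in K$ is $N-\delta U$, whose roots have modulus at most $\rho\le1-\tau$. If $d'<d$, storing $d-d'$ older iterates only adds zero eigenvalues. ∎

## 5. Applications

We write $a\asymp b$ when $a/b$ lies between two positive constants. The constants may depend on $d$, $m$ and the parameters in the assumptions, but not on $\epsilon$.

### 5.1. Spectra with a cusp

**Theorem 5.1.** *Let $0<\nu<1$ and $B\ge1$, and let $\theta_d$ be given by (1.1).*

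*(i) Suppose that (S) holds and that $|\operatorname{Im}w|\le B|w|^{1+\nu/2}$ on $W$. Then $1-\rho_{d,1}(K)\ge c\,\epsilon^{\theta_d}$.*

*(ii) Suppose that for every $r\in[\epsilon,1]$ there is $w\in W$ with $r/B\le|w|\le Br$ and $|\operatorname{Im}w|\ge r^{1+\nu/2}/B$. Then $1-\rho_{d,m}(K)\le C\epsilon^{\theta_d}$.*

*(iii) Under the assumption of (ii), the $d$A-VI scheme (2.1) has a rate at least $1-C\epsilon$, for every choice of $\beta$ and $U$.*

*The positive constants $c$ and $C$ depend only on $d,m,\nu,B$ and, in (i), on $\vartheta$.*

*Proof.* Let $\zeta=(1-\nu)/(1+\nu)$ and $b=\log B$.

(i) The shadow of a point of level $x$ starts at or before $(1+\nu)x+2b$, and ends at or after $(1-\nu)x-2b$. If it were contained in $(y+2b,\zeta y-2b)$, we would have both $(1+\nu)x>y$ and $(1+\nu)x<y$. So these intervals contain no shadow. Take the nonempty ones among those with $y=\zeta^i\log\epsilon$, $0\le i\le d-2$, and give them order $2$. This plan shows that
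$$
G_d(K)\ge\tfrac12(1-\zeta^{d-1})|\log\epsilon|-C,
$$
and Theorem 2.2(ii) applies.

(ii) Every $x\in[\log\epsilon,0]$ is within $b$ of the level of a point whose shadow lies in $[(1+\nu)x-5b,(1-\nu)x+5b]$. In particular, the gaps have length at most $2b$, and (G) is void for $A=2b+1$.

Let $(y,z)\subset[\log\epsilon,0]$ be a nonempty interval containing no shadow, and set $x=(y+5b+1)/(1+\nu)$. If $x\le0$, the above shadow starts after $y$, so $z\le(1-\nu)x+5b$. If $x>0$, the same inequality is trivial. Thus
$$
z\le\zeta y+C_2,\qquad C_2=10b+1. \tag{5.1}
$$

We claim that $r$ disjoint intervals of this kind, contained in $[-Y,0]$, have total length at most $(1-\zeta^r)Y+rC_2$. By (5.1), the leftmost one has length $\lambda\le(1-\zeta)Y+C_2$. The others lie in $[-(Y-\lambda),0]$. By induction, the total length is at most
$$
\lambda+(1-\zeta^{r-1})(Y-\lambda)+(r-1)C_2\le(1-\zeta^r)Y+rC_2,
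$$
as claimed. The intervals of order at least $3$ in a plan have length at most $2b$. Hence $G_d(K)\le\frac12(1-\zeta^{d-1})|\log\epsilon|+C$, and Theorem 2.2(i) applies.

(iii) The normalization of $K$ only rescales $\beta$. We may assume that the rate is $1-\tau<1$ and that $\epsilon$ is small. With the notation of Section 3,
$$
\chi(s,w)=(1+s)^d-U(1+s)+\beta\,w\,U(1+s).
$$
By Lemma 3.1, the coefficients of $\chi(s,0)$ are bounded, and so are those of $U(1+s)$. The constant term of $U(1+s)$ is $1$. So there is a constant $t_*<0$ such that $h=f-\log|\beta|$ on $(-\infty,t_*]$. On this half-line, $h$ is convex, with positive integer slopes.

On $[t_*,0]$ we have $h\ge-C$, because $h(0)\ge-C$ and $|h'|\le d$. By Lemma 3.1, $\log\tau<t_*$, and $h$ runs through an interval $(\log\epsilon+C,-C)$ as $t$ runs through $[\log\tau,t_*]$. It does so with slope $1$ up to some value $y$, then with slope $2$ up to some value $z$, and then with slopes at least $3$. Any of the three parts may be empty.

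The gaps have bounded length, so Lemma 3.3 shows that the third part has bounded length. Thus $z\ge-C$. By the same lemma, $(y+C,z-C)$ contains no shadow. Either this interval is empty or (5.1) applies to it, and in both cases $y\ge-C$. The first part therefore has length at least $|\log\epsilon|-C$, which gives $-\log\tau\ge|\log\epsilon|-C$. ∎

### 5.2. Application to non-reversible random walks

For $0<\nu<1$, consider the generating function
$$
\varphi(z)=\sum_{k\ge-1}p_kz^k=1+\frac{(1-z)^2}{4z}\Big(1-\frac{(1-z)^\nu}3\Big).
$$
Its coefficients are
$$
p_{-1}=\frac16,\quad p_0=\frac{8+\nu}{12},\quad p_1=\frac{(1-\nu)(4+\nu)}{24},\quad p_k=\frac1{12}\Big|\binom{2+\nu}{k+1}\Big|\quad(k\ge2).
$$
They are positive, and $\varphi(1)=1$. They define a probability law on $\mathbb Z$ with mean $0$ and variance $1/2$. Let $S_n$ be the transition matrix of the random walk on $\mathbb Z/n\mathbb Z$ whose steps have this law. It is circulant, hence normal and doubly stochastic.

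**Theorem 5.2.** *Let $1/2\le\gamma<1$, $n\ge4/\sqrt{1-\gamma}$ and $P=\gamma S_n$. Then*
$$
1-\rho_{d,m}(\operatorname{spec}P)\asymp(1-\gamma)^{\theta_d},
$$
*and every $d$A-VI scheme has a rate at least $1-C(1-\gamma)$ on $\operatorname{spec}P$. The constants depend only on $d,m,\nu$.*

*Proof.* The eigenvalues of $I-P$ are the numbers
$$
w(\xi)=1-\gamma+\gamma\sin^2(\xi/2)\Big(1-\frac{(1-e^{\mathrm i\xi})^\nu}3\Big),\qquad\xi\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi].
$$
Since $|1-e^{\mathrm i\xi}|^\nu\le2$, we have
$$
\operatorname{Re}w(\xi)\asymp|w(\xi)|\asymp1-\gamma+\xi^2 .
$$
So (S) holds, $\max|w(\xi)|\asymp1$, and $\epsilon\asymp1-\gamma$. Moreover,
$$
|\operatorname{Im}w(\xi)|=\frac\gamma3\sin^2\frac\xi2\,\Big(2\sin\frac{|\xi|}2\Big)^\nu\sin\frac{\nu(\pi-|\xi|)}2 .
$$
This is at most $C|\xi|^{2+\nu}$, which gives the assumption of Theorem 5.1(i). It is at least $c|\xi|^{2+\nu}$ for $|\xi|\le\pi/2$.

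The spacing of the values of $\xi$ is at most $\frac\pi2\sqrt{1-\gamma}$. So for every $r\in[1-\gamma,1]$, one of them lies in $[\frac\pi4\sqrt r,\frac\pi2\sqrt r]$. Since $\epsilon\asymp1-\gamma$, this gives the assumption of Theorem 5.1(ii) and (iii). ∎

For $\nu=1/3$ we obtain $\theta_d=\frac12+2^{-d}$. The optimal exponents with $1,2,3,4$ stored vectors are then $1,\frac34,\frac58,\frac9{16}$.

**Remark 5.3.** The exponent $\theta_d$ can be achieved on the tori $(\mathbb Z/n\mathbb Z)^p$, uniformly in $n$, for every centered step law which generates $\mathbb Z^p$ and has a finite moment of order $2+\nu$. Indeed, its characteristic function $\psi$ satisfies the standard estimates $1-\operatorname{Re}\psi(\xi)\ge c|\xi|^2$ and $|\operatorname{Im}\psi(\xi)|\le C|\xi|^{2+\nu}$ on $[-\pi,\pi]^p$. So Theorem 5.1(i) applies to the range of $\gamma\psi$.

### 5.3. Accelerable regions and multiple time scales

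**Corollary 5.4.** *Fix $d\ge2$ and $m\ge1$. Consider a family of sets $K$ with $\epsilon\to0$, satisfying (G) and (S) with fixed parameters. Then $1-\rho_{d,m}(K)=\Omega(\epsilon^{1/d})$ if and only if:*

- *for $d=2$, we have $|\operatorname{Im}w|=O\big(\sqrt{\epsilon|w|}+|w|^{3/2}\big)$ uniformly on $W$;*
- *for $d\ge3$, every level is within $O(1)$ of $\log\epsilon$ or of $0$.*

*Proof.* By Theorem 2.2, the property is equivalent to $G_d(K)\ge(1-1/d)|\log\epsilon|-O(1)$. A plan with no interval of order $d$ has gain at most $(1-1/(d-1))|\log\epsilon|$. A plan with an interval of order $d$ has no other interval. So the property holds if and only if, for some constant $C$, the interval $(\log\epsilon+C,-C)$ with order $d$ forms a plan.

For $d\ge3$, this is the stated condition. For $d=2$, it says that every shadow reaches outside this interval. This means that $|\operatorname{Im}w|^2\le e^C\max(\epsilon|w|,|w|^3)$ on $W$. ∎

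So, under (G) and (S), the two shapes found in [2], a cusp of order $3/2$ and a pair of clusters, are forced on every scheme with the same memory, up to constants and to the term $\sqrt{\epsilon|w|}$. With more than two clusters, the memory has to be shared among the gaps.

**Corollary 5.5.** *Let $0<a<1$ and $0<|1-\delta_0|\le\dots\le|1-\delta_r|$. Let $K$ be the union of the closed disks with centers $\delta_j$ and radii $a|1-\delta_j|$. Assume that $K$ is stable under conjugation and satisfies (S). Then*
$$
1-\rho_{d,m}(K)\asymp\max\Big\{\prod_{j=1}^r\Big|\frac{1-\delta_{j-1}}{1-\delta_j}\Big|^{1/k_j}\ :\ k_j\in\mathbb Z_{\ge1},\ \sum_{j=1}^r(k_j-1)\le d-1\Big\},
$$
*with constants depending only on $d,m,a,\vartheta$.*

*Proof.* Every point of $K$ lies in one of the disks, so (G) holds with $A$ depending only on $a$. Let $x_j$ be the level of the $j$th center. All the levels of the $j$th disk lie within a constant $C$ of $x_j$, and so does the whole shadow of one of its points.

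Therefore each interval of a plan, shortened by $C$ at both ends, is empty or lies in some $(x_{j-1},x_j)$. Let $k_j$ be the largest order of the intervals lying there, or $1$ if there is none. Then $\sum_j(k_j-1)\le d-1$, and the gain is at most $\sum_j(1-1/k_j)(x_j-x_{j-1})+2Cd$.

Conversely, given such integers $k_j$, the intervals $(x_{j-1}+C,x_j-C)$ with $k_j\ge2$ contain no level. They form a plan whose gain is at least the same sum minus $2Cd$. We conclude by Theorem 2.2, since $\log\epsilon=x_0-x_r+O(1)$. ∎

For example, take $\delta_j=1-\epsilon^{1-j/r}$, which describes $r$ slow time scales. If $r$ divides $d-1$, the optimal exponent is $r/(d-1+r)$.

## 6. Conclusion

For fixed $d$ and $m$, and under the assumptions (G) and (S), the best asymptotic rate of a stationary linear scheme is $1-\Theta(\epsilon e^{G_d(K)})$, and the iteration (4.6) attains this order. In this setting, the spectral shapes of [2] are essentially necessary for the exponent $1/d$. On wider cusps, the schemes of [2] can be improved by a power of $\epsilon$, and (1.1) gives the exact extent of the improvement.

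The results concern asymptotic rates in exact arithmetic. They do not bound transient growth, and the lower bound does not apply to adaptive or aperiodic coefficients. It remains open to determine the best rate for general complex spectra when (G) fails, and to make the dependence of the constants on $d$ and $m$ explicit.
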